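\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sdet}{sdet}
\DeclareMathOperator{\im}{Im}
\newcommand{\fp}{\mathrm{f.p.}\!\int}

\begin{document}

\title{The Correlated Jacobi and Cauchy-Lorentz Ensembles\\ from the Cauchy-Binet Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the main results of Wirtz, Waltner, Kieburg and Kumar on the correlated Jacobi and Cauchy-Lorentz ensembles. The underlying Gaussian matrices have sizes $p\times n_1$ and $p\times n_2$ with $n_1,n_2\ge p$ and positive definite covariances. The $k$-point generating function follows from one Gaussian integral. For real matrices with $n_2\ge2$ we obtain the eigenvalue density as an absolutely convergent twofold integral, using the Cauchy-Binet formula and a permanent in place of supersymmetry. The same identity gives the asymptotic density, in the weak sense and uniformly in the covariances, when $n_2=o(p^2)$. For complex matrices with non-degenerate effective covariance, Cauchy's determinant yields the correlation kernel and the closed-form density.
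\end{abstract}

\section{Introduction}

In multivariate statistics two samples are compared through the eigenvalues of one sample covariance matrix relative to the other~\cite{Muirhead}. For Gaussian samples with a common covariance these eigenvalues form the classical Jacobi ensemble. Unequal covariances lead to the correlated Jacobi ensemble. Its joint density contains a group integral, which for real matrices is available as a series in Jack polynomials~\cite{Muirhead,DE}.

Wirtz, Waltner, Kieburg and Kumar~\cite{WWKK} mapped this model to a correlated Cauchy-Lorentz ensemble and wrote its generating function as a superintegral. From there they obtained a determinantal point process for complex matrices, a twofold integral for the density of real matrices, and a saddle point formula for large sizes. The real case is the hard one. It passes through the projection formula~\cite{KKG}, a generalized Hubbard-Stratonovich transformation, the distribution-valued supersymmetric Ingham-Siegel integral, and an expansion of three factors in Grassmann variables. The related densities for real Wishart matrices were also derived by supersymmetry~\cite{RKGZ,WWG}.

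Our proof rests on two observations. First, both ensembles are described by one weighted sum $\sum_j a_jg_jg_j^\dagger$ of independent Gaussian dyads. Second, the Gaussian integral for the inverse determinant of this sum only changes the variances of the entries of the $g_j$. The entries stay independent, so each term in the Cauchy-Binet expansion of a numerator determinant averages to a permanent, and this permanent is trivial to evaluate. The resulting identity~\eqref{key} replaces all the supersymmetric tools just listed.

Several ingredients are borrowed. The passage to $n_2\times n_2$ determinants and their representation by Gaussian integrals appear for Wishart matrices in~\cite{RKGZ}, which is the closest earlier work besides~\cite{WWKK}. The Cauchy-Binet weights are those of volume sampling~\cite{DRVW}, and the permanent identity goes back to Godsil and Gutman~\cite{GG}. Other sources are named where they are used.

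Section~\ref{sec:jac} fixes the model. Section~\ref{sec:CL} contains the map to the Cauchy-Lorentz ensemble, the generating function and the identity~\eqref{key}. In section~\ref{sec:complex} we treat complex matrices with distinct effective covariance eigenvalues. Section~\ref{sec:real} gives the real density for $n_2\geq2$ and arbitrary covariances, and its reduction to one-fold integrals for distinct eigenvalues. In section~\ref{sec:asym} we prove the asymptotic formula in the weak sense for $n_2=o(p^2)$. No result of~\cite{WWKK} is assumed. Grassmann variables occur only in subsection~\ref{sec:gen}, where they are part of the statement, and nothing later depends on that subsection.

\section{Correlated Jacobi Ensemble}\label{sec:jac}

Let $\mathbb K=\mathbb R$, $\gamma=2$ for $\beta=1$, and $\mathbb K=\mathbb C$, $\gamma=1$ for $\beta=2$. A standard Gaussian matrix has independent entries with weight $e^{-|g|^2/\gamma}$. Let $F$ and $B$ be independent matrices of sizes $p\times n_1$ and $p\times n_2$, with $n_1,n_2\ge p$, whose columns are independent centered Gaussians with covariances $C_F>0$ and $C_B>0$. The correlated Jacobi matrix is
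\begin{equation}
H=(FF^\dagger-BB^\dagger)(FF^\dagger+BB^\dagger)^{-1}.
\end{equation}
We write $\Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_p)$ for the eigenvalues of the effective covariance $C_F^{-1/2}C_BC_F^{-1/2}$, and
\[
n=n_2,\qquad N=n_1+n_2,\qquad \mu=N-p\ \ge n .
\]

The eigenvalues of $H$ are $x_i=(1-b_i)/(1+b_i)$, where $b_1,\dots,b_p>0$ solve $\det(BB^\dagger-bFF^\dagger)=0$. The normalized level densities $S_\beta$ of the $x_i$ and $S'_\beta$ of the $b_i$ are therefore related by
\begin{equation}\label{transfer}
S_\beta(x)=\frac{2}{(1+x)^2}\,S'_\beta\!\left(\frac{1-x}{1+x}\right).
\end{equation}
Higher correlation functions acquire one such Jacobian for each variable. Moreover,
\begin{equation}\label{char}
\det(H-\kappa)=(-1-\kappa)^p\prod_{i=1}^p\frac{b_i-\hat\kappa}{b_i+1},\qquad \hat\kappa=\frac{1-\kappa}{1+\kappa}.
\end{equation}
It suffices to study the $b_i$.

\section{Correlated Cauchy-Lorentz Ensemble}\label{sec:CL}

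\subsection{Reduction to a Sum of Dyads}\label{sec:red}

Multiplying $F$ and $B$ from the left by a common invertible matrix does not change the $b_i$. We may thus take $B=G$ and $F=\Lambda^{-1/2}F_0$ with $G$ and $F_0$ standard Gaussian. With $R=F_0F_0^\dagger$, the $b_i$ are the eigenvalues of $\Lambda^{1/2}R^{-1}\Lambda^{1/2}GG^\dagger$. The matrix $\Lambda^{1/2}R^{-1}\Lambda^{1/2}$ is unitarily similar over $\mathbb K$ to $R^{-1/2}\Lambda R^{-1/2}$, and $G$ is rotation invariant. Hence the $b_i$ are distributed as the eigenvalues of $\Lambda XX^\dagger$ with $X=R^{-1/2}G$. The density of $X$ is proportional to
\begin{equation}\label{X}
\int d[F_0]\,{\det}^{n/\gamma}(F_0F_0^\dagger)\,e^{-\tr F_0^\dagger(1+XX^\dagger)F_0/\gamma}\ \propto\ {\det}^{-N/\gamma}(1+XX^\dagger),
\end{equation}
by the substitution $F_0\to(1+XX^\dagger)^{-1/2}F_0$. So \emph{the $b_i$ are distributed as the eigenvalues of $B'B'^\dagger$, where $B'=\Lambda^{1/2}X$ has the Cauchy-Lorentz density}
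\begin{equation}\label{CL}
P(B')\propto{\det}^{-N/\gamma}(\Lambda+B'B'^\dagger).
\end{equation}
This is the first main result of~\cite{WWKK}.

We now read Eq.~\eqref{X} from the other side, as is classical for the matrix $t$-distribution~\cite{Dickey}. Let $g_1,\dots,g_N\in\mathbb K^n$ be independent standard Gaussian vectors, let $g_1^\dagger,\dots,g_p^\dagger$ be the rows of $G$, and put
\[
T=\sum_{j\le p}\Lambda_jg_jg_j^\dagger=G^\dagger\Lambda G,\qquad Y=\sum_{j>p}g_jg_j^\dagger .
\]
The computation~\eqref{X}, transposed, shows that $GY^{-1/2}$ has density proportional to ${\det}^{-(p+\mu)/\gamma}(1+X^\dagger X)$. This is the law of $X$. We may therefore set $B'=\Lambda^{1/2}GY^{-1/2}$, which gives
\begin{equation}\label{pencil}
\prod_{i=1}^p(1+tb_i)=\frac{\det(Y+tT)}{\det Y}\qquad\text{for all }t .
\end{equation}

\subsection{Generating Function}\label{sec:gen}

Consider
\begin{equation}
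Z'(\kappa)=\left\langle\frac{\prod_{s=1}^{k_2}\det(B'B'^\dagger-\kappa_{s2})}{\prod_{s=1}^{k_1}\det(B'B'^\dagger-\kappa_{s1})}\right\rangle
\end{equation}
with all sources outside $[0,\infty)$. For the $\kappa_{s2}$ this loses nothing, since $Z'$ is a polynomial in them. We assume $\nu:=\mu+\gamma(k_1-k_2)\ge n$, which is the condition for the average to converge absolutely. It always holds for $k_1=k_2$, and by Eq.~\eqref{char} that case covers every partition function of $H$.

Put $\omega=\sqrt{-\kappa}$ with $\mathrm{Re}\,\omega>0$, and $\Omega=\prod_s\omega_{s1}/\prod_s\omega_{s2}$. By Eq.~\eqref{pencil}, each determinant equals $\omega^{2p-n}\det(\omega Y+\omega^{-1}T)/\det Y$. Let $\chi$ be the usual $(\gamma k_1|\gamma k_2)\times n$ supermatrix, with $\gamma$ ordinary rows for each denominator and $\gamma$ Grassmann rows for each numerator~\cite{RKGZ,Berezin}. We let $\omega$ and $\kappa$ act diagonally on these rows. With the Gaussian normalization of $d[\chi]$, the ratio to be averaged is
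\[
\Omega^{n-2p}\,{\det}^{k_1-k_2}Y\int d[\chi]\,\exp\Big(-\tfrac1\gamma\tr\big(Y\chi^\dagger\omega\chi+T\chi^\dagger\omega^{-1}\chi\big)\Big).
\]
The Wishart density of $Y$ is proportional to ${\det}^{(\mu-n+1)/\gamma-1}Y\,e^{-\tr Y/\gamma}$. The power of $\det Y$ thus changes the number of dyads in $Y$ from $\mu$ to $\nu$, at the cost of the constant $K_1=\langle{\det}^{k_1-k_2}Y\rangle$.

We may now average under the integral. Indeed, once the Grassmann variables are integrated, the modulus of the integrand has integral at most $\mathrm{const}\cdot{\det}^{k_2-k_1}(Y+T)$, whose mean is finite. Each dyad contributes a factor $\langle e^{-g^\dagger Qg/\gamma}\rangle={\det}^{-1/\gamma}(1+Q)$, and $\det(1+\chi^\dagger\omega\chi)=\sdet(1+\omega\chi\chi^\dagger)$. Hence
\begin{equation}\label{Z}
Z'(\kappa)=K_1\Omega^{n-2p}\int d[\chi]\,\sdet^{-\nu/\gamma}(1+\omega\chi\chi^\dagger)\prod_{j=1}^p\sdet^{-1/\gamma}(1+\Lambda_j\omega^{-1}\chi\chi^\dagger),
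\end{equation}
with the roots continued from $\chi=0$.

For negative sources we rescale $\chi\to\omega^{-1/2}\chi$, with Jacobian $\Omega^{-n}$, and obtain
\begin{equation}\label{Z2}
Z'(\kappa)=K_1\int d[\chi]\,\sdet^{-\nu/\gamma}(1+\chi\chi^\dagger)\prod_{j=1}^p\sdet^{-1/\gamma}(\Lambda_j\chi\chi^\dagger-\kappa).
\end{equation}
This is the generating function in the first line of~\cite[Eq.~(19)]{WWKK}, and Eq.~\eqref{Z} supplies a convergent contour for all other sources. For $\beta=1$ the shift $k_1-k_2$ printed there in the exponent should read $2(k_1-k_2)$. The other two lines of that equation apply model-independent transformations, such as superbosonization~\cite{LSZ}, to this integral. We do not need them.

\subsection{Average of the Cauchy-Binet Weights}\label{sec:key}

Let $n\ge\gamma$, let $a_1,\dots,a_N>0$, and put $M=\sum_ja_jg_jg_j^\dagger$. For an $n$-element set $I\subset\{1,\dots,N\}$, let $a_I=\prod_{j\in I}a_j$ and let $g_I$ be the square matrix with columns $g_j$, $j\in I$. The Cauchy-Binet formula reads $\det M=\sum_Ia_I|\det g_I|^2$. Therefore
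\[
P_I=a_I\left\langle\frac{|\det g_I|^2}{\det M}\right\rangle
\]
is a probability distribution on these sets. To compute it we insert
\[
\frac1{\det M}=\frac1{(\gamma\pi)^{n}}\int_{\mathbb K^{n\times\gamma}}d[V]\,e^{-\tr V^\dagger MV/\gamma}
\]
and average at fixed $V$. This is allowed because everything is positive.

A common rotation of the $g_j$ preserves their law and $|\det g_I|$. So we may take $VV^\dagger=\mathrm{diag}(r_1,\dots,r_n)$ with $r_k=0$ for $k>\gamma$, and the exponential becomes $\prod_{j,k}e^{-a_jr_k|g_{jk}|^2/\gamma}$. It multiplies the total mass by $\prod_{j,k}(1+a_jr_k)^{-1/\gamma}$, and it leaves the entries $g_{jk}$ independent and centered, with variances $(1+a_jr_k)^{-1}$.

For such entries the cross terms in $|\det g_I|^2$ have mean zero, so the mean of $|\det g_I|^2$ is the permanent of the variances. All but $\gamma$ rows of the variance matrix consist of ones. The permanent is thus
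\[
(n-1)!\sum_{i\in I}\frac1{1+a_ir_1}\quad(\beta=2),\qquad
(n-2)!\sum_{\substack{i,j\in I\\ i\ne j}}\frac1{(1+a_ir_1)(1+a_jr_2)}\quad(\beta=1).
\]
In polar coordinates, $(\gamma\pi)^{-n}d[V]$ becomes $r_1^{n-1}dr_1/(n-1)!$ for $\beta=2$. For $\beta=1$ it becomes $(r_1-r_2)(r_1r_2)^{(n-3)/2}dr_1dr_2/[4(n-2)!]$ on $r_1>r_2>0$, which is the $2\times2$ Wishart eigenvalue law without its Gaussian factor~\cite[Sec.~3.2]{Muirhead}. The factorials cancel, and we arrive at
\begin{equation}\label{key}
\boxed{\ P_I=a_I\sum_{D\subset I,\ |D|=\gamma}J_D(a)\ }
\end{equation}
with
\begin{gather}
J_{\{i\}}=\int_0^\infty w_i(r)\,dr,\qquad
J_{\{i,j\}}=\frac14\int_{\mathbb R_+^2}|r_1-r_2|\,w_i(r_1)w_j(r_2)\,dr_1dr_2,\\
w_i(r)=\frac{r^{(n+1)/\gamma-2}}{1+a_ir}\prod_{l=1}^N(1+a_lr)^{-1/\gamma}.\label{w}
\end{gather}

To reach the spectrum, take $z<0$ and
\begin{equation}\label{a}
a_j=-\Lambda_j/z\quad(j\le p),\qquad a_j=1\quad(j>p).
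\end{equation}
Let $m(I)$ be the number of elements of $I$ not exceeding $p$. By Eq.~\eqref{pencil} and Cauchy-Binet,
\[
\prod_{i=1}^p\frac{1-tb_i/z}{1-b_i/z}=\sum_It^{m(I)}\,\frac{a_I|\det g_I|^2}{\det M}.
\]
Differentiating at $t=1$ and averaging gives
\begin{equation}\label{Phi}
\Phi(z):=\left\langle\sum_{i=1}^p\frac{b_i}{b_i-z}\right\rangle=\sum_Im(I)P_I=\sum_{|D|=\gamma}c_D(z)J_D(a),
\end{equation}
where $c_D=\sum_{I\supset D}m(I)a_I$ is a real polynomial in $1/z$. With $E=D\cap\{1,\dots,p\}$ and the elementary symmetric polynomials $e_k$, sorting the sets by $m(I)$ gives
\begin{equation}\label{c}
c_D(z)=\prod_{j\in E}\Lambda_j\sum_{m=|E|}^p\frac{m}{(-z)^m}\,e_{m-|E|}(\Lambda_{\notin E})\binom{\mu-\gamma+|E|}{n-m-\gamma+|E|}.
\end{equation}

\section{Correlation Functions for $\beta=2$}\label{sec:complex}

In this section the $\Lambda_j$ are distinct. Degenerate cases follow as limits, since the $b_i$ depend continuously on $\Lambda$.

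\subsection{Joint Density}

Let $\Delta$ be the Vandermonde determinant, and define
\[
I_m(b)=\int_{\mathrm U(p)}dU\,{\det}^{-m}(b+U\Lambda U^\dagger),\qquad f_m(b)=\Delta(b)I_m(b).
\]
By Eq.~\eqref{CL} and the singular value decomposition, the joint density is proportional to $\Delta(b)f_N(b)\prod_ib_i^{n-p}$. The value of $I_m$ is due to Gross and Richards~\cite{GR} and is quoted in~\cite{WWKK}. It has a short inductive proof.

We start at $m=p$. In the polar decomposition $V=\sqrt{VV^\dagger}\,U$ of a complex $p\times p$ matrix with flat measure, $U$ is Haar distributed and decouples from $VV^\dagger$. Hence
\[
I_p(b)=\int dU\int\frac{d[V]}{\pi^{p^2}}\,e^{-\tr(b+U\Lambda U^\dagger)VV^\dagger}
=\int\frac{d[V]}{\pi^{p^2}}\,e^{-\tr bVV^\dagger-\tr\Lambda V^\dagger V}=\prod_{i,j}\frac1{b_i+\Lambda_j}.
\]
Cauchy's determinant turns this into $f_p\propto\det[(b_i+\Lambda_j)^{-1}]$.

For $m\ge p$ and $A>0$, scaling gives $\int_{\mathbb C^p}dv\,{\det}^{-m-1}(A+vv^\dagger)\propto{\det}^{-m}A$. So $I_m(b)\propto\int dv\,I_{m+1}(y)$, where $y$ is the spectrum of $b+vv^\dagger$. We use the standard change of variables for a rank-one perturbation, cf.~\cite{FR}. Evaluating the characteristic polynomial at $b_i$ yields
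\[
|v_i|^2=\frac{\prod_k(y_k-b_i)}{\prod_{k\ne i}(b_k-b_i)}.
\]
This maps the region $b_1<y_1<b_2<\dots<b_p<y_p$ bijectively onto $\mathbb R_+^p$. Its Jacobian is $|\det[\,|v_i|^2/(y_k-b_i)]|=\Delta(y)/\Delta(b)$, again by Cauchy's determinant. Therefore
\[
f_m(b)\propto\int_{b_1}^{b_2}dy_1\int_{b_2}^{b_3}dy_2\cdots\int_{b_p}^\infty dy_p\,f_{m+1}(y).
\]
Differentiating in $b_1$, then in $b_2$, and so on, removes the integrals one at a time. Thus $f_{m+1}\propto\partial_{b_1}\cdots\partial_{b_p}f_m$, and after $\mu$ steps $f_N\propto\det[(b_i+\Lambda_j)^{-\mu-1}]$. The joint density is consequently proportional to
\begin{equation}
\Delta(b)\det[\psi_j(b_i)],\qquad \psi_j(y)=\frac{\Lambda_j^{n_1}y^{n-p}}{(y+\Lambda_j)^{\mu+1}}.
\end{equation}

\subsection{Kernel and Level Density}

Euler's beta integral gives, for $1\le i\le p$,
\[
\int_0^\infty y^{i-1}\psi_j(y)\,dy=\alpha_i\Lambda_j^{i-1},\qquad \alpha_i=\frac{(n-p+i-1)!\,(n_1-i)!}{\mu!}.
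\]
Let $\phi_j(y)$ arise from the Lagrange polynomial $\prod_{l\ne j}(t-\Lambda_l)/(\Lambda_j-\Lambda_l)$ on replacing each $t^{i-1}$ by $y^{i-1}/\alpha_i$. Then $\int\phi_j\psi_l=\delta_{jl}$, so we have a biorthogonal ensemble~\cite{Borodin} with kernel
\begin{equation}\label{K}
K(y,y')=\sum_{j=1}^p\phi_j(y)\psi_j(y')=\sum_{i,j=1}^p\frac{(-1)^{p-i}e_{p-i}(\Lambda_{\ne j})}{\alpha_i\prod_{l\ne j}(\Lambda_j-\Lambda_l)}\,\frac{\Lambda_j^{n_1}\,y^{i-1}\,y'^{\,n-p}}{(y'+\Lambda_j)^{\mu+1}}.
\end{equation}
Explicitly, the joint density is proportional to $\det[\phi_j(b_i)]\det[\psi_j(b_i)]=\det[K(b_i,b_j)]$. The kernel is reproducing and has trace $p$. Integrating the last variable of a $k\times k$ determinant therefore gives $p-k+1$ times the next smaller one. Hence \emph{the marginal density of $k$ eigenvalues is}
\begin{equation}\label{det}
\frac{(p-k)!}{p!}\det[K(b_i,b_j)]_{1\le i,j\le k},\qquad\text{and in particular}\quad S_2'(b)=\frac1pK(b,b).
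\end{equation}
Together with Eq.~\eqref{transfer}, this is the second main result of~\cite[Eqs.~(29), (30), (33)]{WWKK}, where the kernel is $K/p$.

\section{Eigenvalue Density for $\beta=1$}\label{sec:real}

We assume $n\ge2$, as does the twofold integral of~\cite{WWKK}. In the remaining case $n=p=1$, the only eigenvalue is $\Lambda_1$ times a ratio of independent chi-square variables. We write $c_{ij}=c_{\{i,j\}}$.

\subsection{Twofold Integral}

Since $w_i(r)$ is $O(r^{-1/2})$ at zero and $O(r^{-3})$ at infinity, $J_D$ is holomorphic for $a_1,\dots,a_N\notin(-\infty,0]$, with principal branches. Thus Eq.~\eqref{Phi} holds for all $z\notin[0,\infty)$.

By scaling, $J_D(a)=\lambda^nJ_D(\lambda a)$ for $\lambda>0$. If $\im z>0$, all $a_j$ have arguments in $[0,\pi)$, so we can turn $\lambda$ from $1$ to $-\imath$. This gives
\[
\Phi(z)=(-\imath)^n\sum_Dc_D(z)J_D(-\imath a).
\]
The right-hand side is holomorphic near every $z=b>0$. Stieltjes inversion, $\pi pb\,S_1'(b)=\im\Phi(b+\imath0)$, now shows that \emph{for arbitrary $\Lambda>0$}
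\begin{equation}\label{real}
S_1'(b)=\sum_{1\le i<j\le N}\frac{c_{ij}(b)}{4\pi pb}\,\im\int_{\mathbb R_+^2}
\frac{(-\imath)^n\,|r_1-r_2|\,(r_1r_2)^{(n-3)/2}\,dr_1dr_2}{(1-\imath a_ir_1)(1-\imath a_jr_2)\prod_{l=1}^N\sqrt{1-\imath a_lr_1}\sqrt{1-\imath a_lr_2}}.
\end{equation}
Here $a$ is given by Eq.~\eqref{a} at $z=b$, and $c_{ij}$ by Eq.~\eqref{c}. With Eq.~\eqref{transfer}, this expresses the density of the real correlated Jacobi ensemble as a twofold integral. The integral converges absolutely and needs no regularization.

\subsection{Reduction to One-fold Integrals}

In~\cite{WWKK} the density is finally written, for distinct $\Lambda_j$, as a finite sum of products of regularized one-fold integrals. That form follows by turning the contour back to the real axis.

At $z=b$ the functions~\eqref{w} are holomorphic in the lower half of the $r$-plane. Ordering $r_1$ and $r_2$ in Eq.~\eqref{real} gives
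\begin{equation}\label{ordered}
S_1'(b)=\sum_{i\ne j}\frac{c_{ij}(b)}{4\pi pb}\,\im\int_0^{-\imath\infty}w_i(r)W_j(r)\,dr,\qquad W_j(r)=\int_0^r(r-t)w_j(t)\,dt.
\end{equation}
The points $b/\Lambda_k$ cut $\mathbb R_+$ into intervals $\mathcal V_0,\dots,\mathcal V_p$, numbered from the left. On $\mathcal V_l$ the boundary value of $w_i$ is $(-\imath)^l$ times a real function.

Suppose that near each $\theta=b/\Lambda_k$ a function is a Laurent series in $\sqrt{r-\theta}$ with no term $(r-\theta)^{-1}$. A primitive is then a Laurent series in $\sqrt{r-\theta}$ as well, and we take its constant term as its value at $\theta$. Differences of such values are Hadamard's finite parts, which is the regularization of~\cite[App.~B]{WWKK}. They are additive over adjacent intervals, and they are real for real integrands. Define
\begin{equation}
L^{s}_{i,l}=\fp_{\mathcal V_l}\frac{r^{s+(n-3)/2}\,dr}{(1+a_ir)\prod_{k=1}^N\sqrt{|1+a_kr|}},\qquad s=0,1 .
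\end{equation}

Near $\theta=b/\Lambda_k$, the function $w_i$ is $(r-\theta)^{-1/2-\delta_{ik}}$ times a holomorphic function. Since $W_j''=w_j$, the function $W_j$ is an affine function plus $(r-\theta)^{3/2-\delta_{jk}}$ times a holomorphic one. Because $i\ne j$, the product $w_iW_j$ contains no negative integer power. It is also $O(|r|^{-2})$ at infinity. The integral in Eq.~\eqref{ordered} therefore equals $\sum_l\fp_{\mathcal V_l}w_iW_j$. On $\mathcal V_l$ we have
\[
W_j(r)=\sum_{l'<l}(-\imath)^{l'}\big(rL^0_{j,l'}-L^1_{j,l'}\big)+\fp_{\inf\mathcal V_l}^r(r-t)w_j(t)\,dt .
\]
The last term has the same phase as $w_i$, so its product with $w_i$ is real and drops out. We conclude that \emph{for distinct $\Lambda_j$}
\begin{equation}\label{onefold}
S_1'(b)=\sum_{i\ne j}\frac{c_{ij}(b)}{4\pi pb}\sum_{\substack{0\le l'<l\le p\\ l+l'\ \mathrm{odd}}}(-1)^{(l+l'+1)/2}
\det\begin{bmatrix}L^1_{i,l}&L^0_{i,l}\\ L^1_{j,l'}&L^0_{j,l'}\end{bmatrix}.
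\end{equation}
This is the third main result of~\cite[Eq.~(58)]{WWKK}, with the terms grouped differently. To recover the six types of twofold integrals in~\cite[Eq.~(47)]{WWKK}, write $(1+a_ir)^{-1}=1-a_ir/(1+a_ir)$ in the permanent and separate the indices $i\le p$ from $i>p$.

As a check, for $p=n_1=1$, $n_2=2$ and $\Lambda_1=b=1$, Eq.~\eqref{onefold} evaluates to $2^{-5/2}$. This agrees with the density $\frac12(1+b)^{-3/2}$ of $\chi^2_2/\chi^2_1$.

\section{Level Density at Large Matrix Size}\label{sec:asym}

The limiting law is known in the statistics literature under convergence assumptions on $\Lambda$~\cite{Silverstein,ZBY}, and it is found in~\cite{WWKK} by a saddle point approximation. Equation~\eqref{key} gives it for both values of $\beta$, with an error bound that does not involve $\Lambda$. We assume $n\ge\gamma$.

For $z<0$, let $q>0$ be the unique solution of $\sum_ja_jq/(1+a_jq)=n$, that is,
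\begin{equation}\label{saddle}
\frac{\mu q}{1+q}+\sum_{j=1}^p\frac{\Lambda_jq}{\Lambda_jq-z}=n .
\end{equation}
This is the saddle point equation of~\cite{WWKK}. Put $\Phi_0(z)=n-\mu q/(1+q)$.

By Eq.~\eqref{key}, $P_I$ is a mixture, over $D$, of the laws proportional to $a_I$ on the sets $I\supset D$. Fix $D$. Select every index in $D$, and select every other index $j$ independently with probability $a_jq/(1+a_jq)$. Let $\xi$ and $\eta$ count the selected indices $j\le p$ and $j>p$. Conditioned on $\xi+\eta=n$, the selected set has exactly the law belonging to $D$. So $\Phi(z)$ is an average over $D$ of $u(n)$, where $u(k)=\langle\xi\,|\,\xi+\eta=k\rangle$.

We use Efron's monotonicity argument~\cite{Efron}. A sum of independent Bernoulli variables has a log-concave law, so the likelihood ratio $\mathbb P(\eta=k+1-s)/\mathbb P(\eta=k-s)$ is nondecreasing in $s$. Hence $u(k)$ is nondecreasing. By symmetry so is $k-u(k)$, and thus $u$ is $1$-Lipschitz. The variance of $\xi+\eta$ is at most $n$, and its mean is within $\gamma$ of $n$. Therefore
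\[
|u(n)-\langle\xi\rangle|=|\langle u(n)-u(\xi+\eta)\rangle|\le\sqrt n+\gamma .
\]
Since also $|\langle\xi\rangle-\Phi_0|\le\gamma$, we obtain
\begin{equation}\label{bound}
|\Phi(z)-\Phi_0(z)|\le\sqrt n+2\gamma\qquad\text{for all }z<0 .
\end{equation}

It remains to identify $\Phi_0$. Multiply $p,n_1,n_2$ by $l$ and repeat each $\Lambda_j$ $l$ times. This leaves $q$ and $\Phi_0/p$ unchanged, while the bound on $|\Phi-\Phi_0|/p$ tends to zero as $l\to\infty$. By compactness,
\[
\Phi_0(z)=p\int\frac{b}{b-z}\,d\sigma(b)
\]
for a probability measure $\sigma$ on $[0,\infty]$. An atom at $\infty$ would force $q\to\infty$ as $z\to-\infty$, and hence $\Phi_0\to n-\mu\le0$, a contradiction. An atom at $0$ would force $q\to0$ as $z\to0$, and hence $\Phi_0\to n\ge p$, again a contradiction.

Now continue $\Phi_0$ and $q=\mu/(\mu-n+\Phi_0)-1$ to $\im z>0$. There $\im\Phi_0>0$ and $\im q<0$. Let $d$ be the number of distinct $\Lambda_j$. Cleared of its least common denominator, Eq.~\eqref{saddle} is a polynomial equation of degree $d+1$ in $q$, with leading coefficient independent of $z$. So $q$ extends continuously to $z=b>0$, where $q=-1$ is not a root. Hence $\sigma$ has the continuous density $\im\Phi_0(b+\imath0)/(\pi pb)$.

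At $z=b$, the left-hand side of Eq.~\eqref{saddle} runs from $+\infty$ to $-\infty$ between consecutive poles $b/\Lambda_j$. This accounts for $d-1$ real roots and leaves room for at most one non-real pair $q_0,\bar q_0$, with $\im q_0>0$. If this pair exists, the real roots are simple and satisfy $dq/dz>0$. They move into the upper half-plane together with $z$, so $q(b+\imath0)=\bar q_0$. Consequently
\begin{equation}\label{limit}
\sigma(b)=\frac{\mu}{\pi pb}\,\frac{\im q_0}{|1+q_0|^2},
\end{equation}
and $\sigma(b)=0$ if there is no such pair.

The constants and the functions $b/(b-z)$ with $z<0$ span a dense subspace of $C[0,\infty]$, by partial fractions and the Stone-Weierstrass theorem. Equation~\eqref{bound} thus shows that \emph{for every $f\in C[0,\infty]$, uniformly in $\Lambda$ and $n_1\geq p$,}
\begin{equation}
\int_0^\infty f(b)\big(S'_\beta(b)-\sigma(b)\big)\,db\to0\qquad\text{as }\ n_2/p^2\to0 .
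\end{equation}
This includes the regime $n_1\propto n_2\propto p$ and proves, in the weak sense, the fourth main result of~\cite[Eqs.~(69), (70)]{WWKK}. It also shows that $\sigma$ is unchanged by an $l$-fold degeneracy of $\Lambda$ when the dimensions are scaled accordingly.

\section{Conclusions}

Reading the Cauchy-Lorentz weight from both sides turns the correlated Jacobi ensemble into a weighted sum of independent Gaussian dyads. The generating function is then a Gaussian average. The level density is governed by the averaged Cauchy-Binet weights~\eqref{key}, whose computation needs only a change of variances and a permanent with at most two non-trivial rows. These two rows are the origin of the twofold integral in the real case. The positivity of the same weights gives the large-size law without a saddle point analysis.

We have not rederived the alternative supermatrix representations of~\cite{WWKK}, since the results above do not need them. Our asymptotic statement concerns the global density only, and makes no claim about outliers or local statistics.

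\end{document}
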